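\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator*{\mean}{mean}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}

\title{An Information Law for the Persistent Homology\\ of Sampled Multiscale Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiscale Clustering Filtration (MCF) of Schindler and Barahona records the inconsistencies in a sequence of $M$ partitions as homology classes, called conflicts. It was proposed as an alternative to entropy-based comparisons. We show that the two approaches are linked by a general law. Fix the partitions of a finite population, compute the MCF of $n$ random elements, and average over $n\ge2$ with weights $1/(n(n-1))$. The resulting reduced Betti numbers $I_k$ are Lipschitz in the variation of information, and their alternating sum is exactly the multivariate mutual information. Now filter the subsets of scales by Shannon surprisal. For every population, $i_k=I_k/\binom{M-1}{k}$ is within $2+\log M$ of the normalised expected total persistence of this filtration in dimension $k-1$. A corresponding law approximates the whole MCF persistence diagram per sampled element, outside a set of logarithmic sample sizes of bounded measure. We then prove a homological form of Han's inequality: the normalised total persistence of any polymatroid is non-increasing in the dimension. It follows that every $i_k$ with $k\ge1$ is at most the mean conditional entropy of consecutive partitions. Moreover, up to an additive $O(\log M)$, the sequences $(i_0,\dots,i_{M-1})$ that occur are exactly the non-negative non-increasing ones.
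\end{abstract}

\section{Introduction}

Many clustering methods have a resolution parameter. Sweeping it produces a sequence of partitions of the same data, and these partitions need not be nested. Two families of tools describe how they fail to be. The older family is information-theoretic and compares partitions through conditional entropy or the variation of information \citep{meila,lambiotte}. The newer one is topological. \citet{mcf} fill in every cluster as a solid simplex and accumulate these simplices across scales. They call the result the \emph{Multiscale Clustering Filtration} (MCF), and they call its homology classes of dimension $k\ge1$ \emph{$k$-conflicts}. They show that a conflict can be invisible to the entropies of consecutive partitions, and they find in experiments that conflict counts are more predictive than these entropies.

This leaves a basic question unanswered: what does the number of $k$-conflicts measure? One would like to know whether it can be expressed through information shared between scales, how it reacts when elements change cluster, and how the counts in different dimensions constrain one another. We answer these questions for the MCF of a random sample, after averaging over the sample size.

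\subsection{Problem Definition}\label{sec:problem}

Let $X$ be a finite set with a probability measure $\mu$ of full support. We call $(X,\mu)$ the \emph{population}; it may be a dataset with the uniform measure. Let $\theta=(\pi_1,\dots,\pi_M)$, $M\ge2$, be any sequence of partitions of $X$. We index the scales by $[M]=\{1,\dots,M\}$. Logarithms are natural, and homology has coefficients in an arbitrary fixed field.

For $S\subseteq[M]$, let $\pi_S$ be the coarsest common refinement of the partitions $\pi_m$ with $m\in S$, where $\pi_\emptyset=\{X\}$. Let $C_S(x)$ be the cell of $\pi_S$ that contains $x$.

\begin{definition}[Surprisal and entropy]
The \emph{surprisal} of $x\in X$ at the scales $S$, and the \emph{joint entropy} of these scales, are
\[
h_x(S):=-\log\mu(C_S(x)),\qquad H(S):=\E_x\,h_x(S),
\]
where $\E_x$ denotes the expectation over $x\sim\mu$.
\end{definition}

We write $H(\pi'\mid\pi)$ for conditional entropy and $\VI(\pi,\pi')=H(\pi'\mid\pi)+H(\pi\mid\pi')$ for the variation of information. A normalising constant that appears throughout is
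\[
D_k:=\binom{M-1}{k},\qquad 0\le k\le M-1,
\]
and we set $D_{-1}:=0$. Our aim is to describe the persistent homology of the MCF of a sample in terms of $h_x$ and $H$, with error bounds that do not depend on $X$, $\mu$ or $\theta$.

\begin{remark}
The partitions are fixed on the population, and a sample inherits its labels from them. The sample is not clustered again.
\end{remark}

\subsection{Contributions and Outline}

Let $I_k$ be the expected $k$-th reduced Betti number of the last MCF complex of $n$ independent elements, averaged over $n$ with weights $1/(n(n-1))$. Put $i_k:=I_k/D_k$.

In Section~\ref{sec:sample} we show that $\sum_k(-1)^kI_k$ is the multivariate mutual information of the $M$ partitions (Proposition~\ref{prop:euler}). We also show that the averaged persistent Betti numbers are Lipschitz in $\VI$ under arbitrary changes of cluster assignments (Theorem~\ref{thm:stability}).

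Our first main result identifies what the conflicts measure. The sublevel sets of $h_x$ filter the simplex on the $M$ scales. Let $p_k(h_x)$ be the total persistence of this \emph{information filtration} in dimension $k-1$, divided by $D_k$. Theorem~\ref{thm:bounds} states that
\begin{equation}\label{eq:intro}
\E_x\,p_k(h_x)-2-\log M\;\le\; i_k\;\le\;\E_x\,p_k(h_x)\;\le\;p_k(H).
\end{equation}
The term $\log M$ is needed. Theorem~\ref{thm:local} refines this to a law for all persistent Betti numbers at most sample sizes.

Our second main result, in Section~\ref{sec:han}, is an inequality for all polymatroids, and so in particular for entropy (Theorem~\ref{thm:han}):
\[
p_0(H)\ge p_1(H)\ge\dots\ge p_{M-1}(H).
\]
With \eqref{eq:intro} it gives the sharp bound
\[
i_k\le\frac1{M-1}\sum_{m=1}^{M-1}H(\pi_{m+1}\mid\pi_m)\qquad\text{for all }k\ge1
\]
(Corollary~\ref{cor:sankey}). Its proof also determines the set of all possible sequences $(i_0,\dots,i_{M-1})$, up to an additive error $O(\log M)$ (Theorem~\ref{thm:spectrum}).

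Section~\ref{sec:links} treats two special cases. For product populations, the MCF persistence diagram per element has a limit that depends only on joint entropies. For partitions by linear forms, the averaged Betti numbers recover the characteristic polynomial of a matroid. Longer proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}

The MCF and its nerve description are due to \citet{mcf}, who later extended them to two parameters \citep{mcbif}. They prove that a $k$-conflict requires $k+1$ mutually non-nested clusters with a common element. For two partitions, they express the homology through the bipartite graph of cluster overlaps, whose edge weights give the conditional entropy. We know of no earlier quantitative relation between entropies and MCF Betti numbers.

Multivariate mutual information \citep{mcgill} is an alternating sum and can be negative, which has prompted several homological interpretations. \citet{baudot} characterise entropy as a cohomology class. \citet{mainiero} constructs complexes from the supports of multipartite states, as a step towards realising mutual information as an Euler characteristic. \citet{varley} report numerical correlations between cavities in point clouds and synergistic information. The series that turns cluster counts into entropy is known from entropy estimation \citep{zhang}, and closely related decompositions of entropy were developed by \citet{down} and \citet{li}. We apply the same weighting to Betti numbers. Averaging persistence summaries over subsamples of a fixed size goes back at least to \citet{chazal}.

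For homogeneous random complexes, the Betti numbers and their phase transitions are known in considerable detail \citep{linialpeled,farber}. Our estimates are coarser near a transition, but they allow any joint distribution of the labels. We use the description of total persistence by minimum spanning acycles due to \citet{hiraoka}, which builds on the higher-dimensional trees of \citet{kalai}. Theorem~\ref{thm:han} is an analogue of the inequality of \citet{han}. For matroids it can also be deduced from the broken circuit complex \citep{bjorner}. For general polymatroids it is, to our knowledge, new.

\section{The MCF of a Random Sample}\label{sec:sample}

The main symbols are listed in Appendix~\ref{app:symbols}.

\subsection{Construction of the Averaged Betti Numbers}

A \emph{sample} $Y$ is a finite list of elements of $X$, possibly with repetitions. Its MCF is the filtration $K^1(Y)\subseteq\dots\subseteq K^M(Y)$, where a set of sampled elements is a simplex of $K^m(Y)$ if it lies in a cluster of one of $\pi_1,\dots,\pi_m$. For $1\le a\le b\le M$, let
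\[
\beta_k^{a,b}(Y):=\operatorname{rank}\big(\tilde H_k(K^a(Y))\to\tilde H_k(K^b(Y))\big),\qquad \beta_k(Y):=\beta_k^{M,M}(Y).
\]
These numbers determine the reduced persistence diagram. They vanish if $Y$ has at most one entry.

We always compute them in the nerve filtration $\tilde K^m(Y)$, which has the same persistent homology \citep[Section 3.1]{mcf}. The simplices of $\tilde K^m(Y)$ are the pairs $(S,C)$ with $S\subseteq[m]$ and $C$ a cell of $\pi_S$ that meets $Y$. Such a simplex has dimension $|S|-1$, and we call $S$ its \emph{type}. We include $S=\emptyset$, so all chain complexes are augmented. Each entry $y$ of $Y$ spans a copy
\[
\sigma_y:=\{(S,C_S(y)):S\subseteq[m]\}
\]
of the full simplex on $[m]$, and these copies cover $\tilde K^m(Y)$.

\begin{definition}[Averaged Betti numbers]\label{def:averaged}
Let $Y_n$ consist of $n$ independent draws from $\mu$. For a bounded statistic $F$ of samples, put
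\[
\langle F\rangle:=\sum_{n\ge2}\frac{\E F(Y_n)}{n(n-1)}.
\]
The \emph{averaged Betti numbers} of $\theta$ are $I_k:=\langle\beta_k\rangle$. Their normalised versions are $i_k:=I_k/D_k$.
\end{definition}

The weights sum to one. They amount to integrating the number of conflicts per element over the logarithm of the sample size. To see this, let $\cY_R$ be an independent sample whose size is Poisson with mean $e^R$. Since $\int_0^\infty e^{-\lambda}\lambda^{n-2}\,d\lambda/n!=1/(n(n-1))$ for $n\ge2$, we have
\begin{equation}\label{eq:poisson}
I_k=\int_{-\infty}^{\infty}e^{-R}\,\E\beta_k(\cY_R)\,dR.
\end{equation}

Let $N_\pi(Y)$ be the number of cells of a partition $\pi$ that meet $Y$. If draw number $j+1$ lies in a cell of mass $p$, then this cell is new with probability $(1-p)^j$. Since
\begin{equation}\label{eq:series}
\sum_{n\ge2}\frac1{n(n-1)}\sum_{j=1}^{n-1}(1-p)^j=\sum_{j\ge1}\frac{(1-p)^j}{j}=-\log p,
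\end{equation}
the averaging turns cluster counts into entropy:
\begin{equation}\label{eq:entropy}
\langle N_\pi-1\rangle=H(\pi).
\end{equation}

\begin{proposition}[Mutual information as an Euler characteristic]\label{prop:euler}
For every $\theta$,
\[
\sum_{k=0}^{M-1}(-1)^kI_k=\sum_{\emptyset\ne S\subseteq[M]}(-1)^{|S|-1}H(S).
\]
The right-hand side is the multivariate mutual information of $\pi_1,\dots,\pi_M$.
\end{proposition}

\begin{proof}
The complex $\tilde K^M(Y)$ has $N_{\pi_S}(Y)$ simplices of type $S$, and $\sum_{S\ne\emptyset}(-1)^{|S|-1}=1$. For non-empty $Y$, the Euler--Poincar\'e formula therefore reads
\[
\sum_k(-1)^k\beta_k(Y)=\sum_{S\ne\emptyset}(-1)^{|S|-1}\big(N_{\pi_S}(Y)-1\big).
\]
Now apply \eqref{eq:entropy}.
\end{proof}

\begin{example}[Running example]\label{ex:running}
Let $X=\{1,2,3\}$ be uniform, and let $\pi_1=12|3$, $\pi_2=1|23$ and $\pi_3=13|2$. These partitions create the 1-conflict in the toy example of \citet{mcf}. The complex $K^3(Y)$ is the complete graph on the sampled elements, so $I_0=I_2=0$. The multivariate mutual information is $-\log(4/3)$, and hence $I_1=\log(4/3)$. In the same way, two fair independent bits and their sum modulo 2 have $I_0=I_2=0$ and $I_1=\log2$. In both cases, the negative mutual information is carried entirely by 1-conflicts.
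\end{example}

\begin{remark}
For $M=2$, the \emph{persistent 0-conflict} of \citet{mcf} at the second scale is $c_0=N_{\pi_2}-1-\beta_0$ in our notation. Proposition~\ref{prop:euler} gives
\[
H(\pi_2\mid\pi_1)=\langle c_0\rangle+\langle\beta_1\rangle.
\]
So conditional entropy is the averaged number of 0-conflicts plus the averaged number of 1-conflicts.
\end{remark}

\subsection{Stability under Changes of Cluster Assignments}

\begin{theorem}\label{thm:stability}
Let $\theta=(\pi_m)$ and $\theta'=(\pi'_m)$ be two sequences of $M$ partitions of $(X,\mu)$. For all $0\le k\le M-1$ and $1\le a\le b\le M$,
\[
\Big\langle\,\big|\beta_k^{a,b}(\,\cdot\,;\theta)-\beta_k^{a,b}(\,\cdot\,;\theta')\big|\,\Big\rangle\le\binom Mk\sum_{m=1}^M\VI(\pi_m,\pi_m').
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

The constant does not depend on the size of the population or on the numbers of clusters.

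\subsection{The Information Filtration}

We call $h\colon2^{[M]}\to[0,\infty)$ a \emph{profile} if $h(\emptyset)=0$ and $h(S)\le h(T)$ whenever $S\subseteq T$. Both $h_x$ and $H$ are profiles.

\begin{definition}[Information filtration]\label{def:information}
For a profile $h$, a level $R\ge0$ and $m\in[M]$, let
\[
L_h^m(R):=\{S\subseteq[m]:h(S)\le R\}.
\]
For $0\le k\le M-1$ and $a\le b$, define
\[
\rho_k^{a,b}(h,R):=\operatorname{rank}\big(\tilde H_{k-1}(L_h^a(R))\to\tilde H_{k-1}(L_h^b(R))\big),
\]
\[
P_k(h):=\int_0^\infty\rho_k^{M,M}(h,R)\,dR,\qquad p_k(h):=P_k(h)/D_k.
\]
As usual, $\tilde H_{-1}$ has dimension one for the complex $\{\emptyset\}$ and vanishes for larger complexes.
\end{definition}

The complex $L^M_{h_x}(R)$ has a simple meaning. It contains $S$ when a sample of size $e^R$ has, in expectation, at least one entry that agrees with $x$ at all scales in $S$. Its vertices are scales, so its size does not grow with the data.

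To compute $P_k$, consider the augmented chain complex of the full simplex on $[M]$. For a family $\cW$ of $d$-subsets of $[M]$, let $\rk\cW$ be the dimension of the span of their boundaries. The family is \emph{independent} if $\rk\cW=|\cW|$, that is, if it supports no non-zero cycle. A \emph{$d$-base} is a maximal independent family of $d$-sets, and it has $D_{d-1}$ members. The only 0-base is the empty family, a 1-base is a single vertex, and a 2-base is a spanning tree. The next formula is a case of the lifetime formula of \citet{hiraoka}.

\begin{proposition}\label{prop:lifetime}
For every profile $h$,
\begin{equation}\label{eq:lifetime}
P_k(h)=\min_{B,B'}\Big(\sum_{T\in B}h(T)-\sum_{|S|=k,\;S\notin B'}h(S)\Big),
\end{equation}
where $B$ ranges over the $(k+1)$-bases and $B'$ over the $k$-bases. In particular, $P_k$ is concave, positively homogeneous and Lipschitz in $h$.
\end{proposition}

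\begin{proof}
Let $\cW_d$ be the family of $d$-sets with $h\le R$. Since $\binom Mk=D_k+D_{k-1}$,
\begin{align*}
\rho_k^{M,M}(h,R)&=|\cW_k|-\rk\cW_k-\rk\cW_{k+1}\\
&=(D_k-\rk\cW_{k+1})+(D_{k-1}-\rk\cW_k)-\Big(\tbinom Mk-|\cW_k|\Big).
\end{align*}
By the greedy algorithm, the first two brackets integrate over $R\ge0$ to the minimum weights of a $(k+1)$-base and of a $k$-base. The third integrates to $\sum_{|S|=k}h(S)$.
\end{proof}

Thus $P_0(h)=\min_mh(\{m\})$. To find $P_1(h)$, take the weight of a minimum spanning tree on the scales and subtract the $M-1$ largest vertex weights.

\subsection{The Local Law}

We can now state the link between the two filtrations. In a sample of about $e^R$ elements, each element $x$ contributes, approximately and in aggregate, the persistence diagram of $L^1_{h_x}(R)\subseteq\dots\subseteq L^M_{h_x}(R)$, shifted up by one dimension.

\begin{theorem}[Local law]\label{thm:local}
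Let $0\le k\le M-1$ and $1\le a\le b\le M$. For $R\ge0$, put
\[
\mathrm{err}(R):=\frac1{D_k}\,\E\Big|e^{-R}\beta_k^{a,b}(\cY_R)-\E_x\,\rho_k^{a,b}(h_x,R)\Big|.
\]
Then, for every population and every $\theta$:
\begin{enumerate}
\item $\displaystyle\int_0^\infty\mathrm{err}(R)\,dR\le8+4\log M$.
\item For all $R,w\ge0$,
\[
\mathrm{err}(R)\le3\,\mu\big\{x:|h_x(S)-R|\le w\text{ for some $S$ with }|S|\in\{k,k+1\}\big\}+6Me^{-w}+e^{-R/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

By part 1, the error exceeds $\varepsilon$ only on a set of levels $R$ of measure at most $(8+4\log M)/\varepsilon$, however large the population is. Part 2 locates these levels near the surprisals. For the averaged Betti numbers we obtain a sharper statement, with no error at all on one side.

\begin{theorem}\label{thm:bounds}
For every population, every $\theta$ and every $0\le k\le M-1$,
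\[
\E_x\,p_k(h_x)-\varepsilon_k\;\le\;i_k\;\le\;\E_x\,p_k(h_x)\;\le\;p_k(H),
\]
where
\[
\varepsilon_k:=2+\log\frac{M^2}{(k+1)(M-k)}\le2+\log M.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bounds}.
\end{proof}

\begin{example}
In Example~\ref{ex:running}, each element has surprisal $\log(3/2)$ at two single scales, and $\log3$ at every other non-empty set of scales. So $L^3_{h_x}(R)$ consists of two points for $\log(3/2)\le R<\log3$, and $P_1(h_x)=\log2$. For $k=1$, the upper bounds of Theorem~\ref{thm:bounds} read $\frac12\log\frac43\le\frac12\log2\le\frac23\log2$.
\end{example}

\begin{example}[Independent partitions]\label{ex:independent}
Let $X=[q]^M$ be uniform, and let $\pi_m$ group elements by coordinate $m$. Then $h_x(S)=|S|\log q$, so $p_k(h_x)=\log q$ for all $k$ by \eqref{eq:lifetime}. A draw can increase $\beta_0$ only if it shares no cluster with any earlier draw. By \eqref{eq:series},
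\[
i_0\le-\log\big(1-(1-1/q)^M\big)=\log q-\log M+o(1)\qquad(q\to\infty).
\]
So the error $\varepsilon_0=2+\log M$ is optimal up to the additive constant 2.
\end{example}

\section{Inequalities between Conflicts of Different Dimensions}\label{sec:han}

\citet{mcf} point out that, for $k\ge1$, a $(k+1)$-conflict need not come with a $k$-conflict. Nevertheless, the averaged counts obey a simple ordering, up to a logarithmic error.

\subsection{A Homological Han Inequality}

A profile $h$ is a \emph{polymatroid} if it is submodular, that is, if
\begin{equation}\label{eq:submodular}
h(T\cup J)-h(S\cup J)\le h(T)-h(S)\qquad\text{whenever }S\subseteq T\text{ and }J\cap T=\emptyset.
\end{equation}
The entropy $H$ is a polymatroid. One form of Han's inequality says that the mean of $H(T)-H(S)$, over all pairs $S\subset T$ of sizes $k$ and $k+1$, is non-increasing in $k$. We prove the same for the normalised total persistence.

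\begin{theorem}\label{thm:han}
Every polymatroid $h$ on $[M]$ satisfies, over any coefficient field,
\[
\frac{P_0(h)}{\binom{M-1}0}\ge\frac{P_1(h)}{\binom{M-1}1}\ge\dots\ge\frac{P_{M-1}(h)}{\binom{M-1}{M-1}}.
\]
\end{theorem}

The difficulty is that the optimal bases in \eqref{eq:lifetime} depend on $h$ and need not be cones, or even collapsible. We must build good bases in one dimension from arbitrary bases in the dimension below. The next lemma does this fractionally.

\begin{lemma}\label{lem:incidence}
Let $1\le d\le M-1$. Let $B$ be an independent family of $d$-sets and $\cW$ any family of $(d+1)$-sets. Then
\[
\#\{(T,W)\in B\times\cW:T\subset W\}\le d\,\rk\cW.
\]
\end{lemma}

\begin{proof}
Let $\mathrm{pr}$ be the map on chains of $d$-sets that deletes the coordinates in $B$. It is injective on cycles, because $B$ supports no non-zero cycle. So the span $F$ of the chains $\mathrm{pr}(\partial W)$, $W\in\cW$, has dimension $\rk\cW$.

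For $j\in[M]$, let $\cW_j:=\{W\in\cW:j\in W,\ W\setminus\{j\}\in B\}$. The number of incidences is $\sum_j|\cW_j|$. The boundaries $\partial W$ with $W\in\cW_j$ are linearly independent, since the set $W\setminus\{j\}$ occurs in only one of them. This set is the only facet of $W$ that misses $j$, and $\mathrm{pr}$ deletes it. Let $F_j\subseteq F$ be the subspace of chains supported on sets containing $j$. We conclude that $\dim F_j\ge|\cW_j|$.

Order the $d$-sets linearly, and call the largest set in the support of a non-zero chain its \emph{leading set}. By Gaussian elimination, the number of distinct leading sets in a subspace equals its dimension. Each leading set of $F_j$ is a leading set of $F$ that contains $j$. A leading set has $d$ elements, so $\sum_j\dim F_j\le d\dim F$.
\end{proof}

\begin{proposition}\label{prop:lift}
Let $h$ be any profile and $0\le k\le M-1$. There are a $(k+1)$-base $B$ and $k$-sets $S_T\subset T$, one for each $T\in B$, such that
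\begin{equation}\label{eq:match}
p_k(h)=\mean_{T\in B}\big[h(T)-h(S_T)\big]
\end{equation}
and, for every $l$ with $k<l\le M-1$,
\begin{equation}\label{eq:lift}
p_l(h)\le\mean_{T\in B}\ \mean_{\substack{J\subseteq[M]\setminus T\\|J|=l-k}}\big[h(T\cup J)-h(S_T\cup J)\big].
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:lift}, where this is deduced from Lemma~\ref{lem:incidence}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:han}]
Apply \eqref{eq:submodular} to each term of \eqref{eq:lift}, and compare with \eqref{eq:match}.
\end{proof}

\subsection{Consequences for the MCF}

\begin{corollary}\label{cor:sankey}
For every population, every $\theta$ and every $1\le k\le M-1$,
\[
I_k\le\binom{M-1}{k}\,\frac1{M-1}\sum_{m=1}^{M-1}H(\pi_{m+1}\mid\pi_m).
\]
For each $M$ and $k$, the constant is the best possible.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:bounds} and \ref{thm:han} give $i_k\le p_k(H)\le p_1(H)$. In \eqref{eq:lifetime} with $k=1$, take for $B$ the path $1,2,\dots,M$, and for $B'$ the vertex $M$. This gives $P_1(H)\le\sum_{m<M}\big(H(\{m,m+1\})-H(\{m\})\big)$, as required.

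In Example~\ref{ex:independent}, every conditional entropy is $\log q$, and $i_k\ge\log q-2-\log M$. Letting $q\to\infty$ shows that the constant cannot be lowered.
\end{proof}

The surprisal $h_x$ need not be submodular. However, its violations of submodularity have an exponential tail, and this is enough to describe all possible averaged Betti numbers.

\begin{theorem}\label{thm:spectrum}
Let $M\ge2$.
\begin{enumerate}
\item For every population, every $\theta$ and all $0\le k<l\le M-1$,
\[
i_l\le i_k+2+2\log M.
\]
\item For all real numbers $g_0\ge g_1\ge\dots\ge g_{M-1}\ge0$, there is a sequence of $M$ partitions of a finite uniform population such that
\[
g_k-3-2\log M\le i_k\le g_k\qquad\text{for all }k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:spectrum}.
\end{proof}

\begin{remark}
The error in part 1 does not accumulate with $l-k$, and its order is optimal. In Example~\ref{ex:independent}, take $l=\lfloor M/2\rfloor$. Then $\varepsilon_l\le2+\log4$, so $i_l-i_0\ge\log M-4$ for large $q$.
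\end{remark}

\section{Mathematical Links to Information Theory and Matroids}\label{sec:links}

\subsection{An Equipartition Property for the MCF}

Let $\theta^{\otimes\ell}$ be the sequence of product partitions of $(X^\ell,\mu^{\otimes\ell})$. Two words lie in the same cluster at scale $m$ when they do so letter by letter. In this standard setting of information theory, no averaging over the sample size is needed.

\begin{corollary}\label{cor:aep}
Fix $\theta$, $k$ and $a\le b$. Let $R>0$ differ from $H(S)$ for all $S$ with $|S|\in\{k,k+1\}$. Then, as $\ell\to\infty$,
\[
e^{-\ell R}\,\beta_k^{a,b}(\cY_{\ell R};\theta^{\otimes\ell})\longrightarrow\rho_k^{a,b}(H,R)\qquad\text{in }L^1.
\]
Moreover, $I_k(\theta^{\otimes\ell})/\ell\to P_k(H)$.
\end{corollary}

\begin{proof}
The surprisal of a random word is a sum of $\ell$ independent copies of $h_x$. Let $\gamma>0$ be the least value of $|R-H(S)|$ over the sets of size $k$ or $k+1$. With probability tending to one, each of their surprisals is at distance less than $\gamma\ell/2$ from $\ell H(S)$. The rank $\rho_k^{a,b}$ depends only on which sets of these two sizes belong to the complex. The first claim therefore follows from part 2 of Theorem~\ref{thm:local} with $w=\gamma\ell/2$.

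The second claim follows from Theorem~\ref{thm:bounds} and the law of large numbers, because $P_k$ is homogeneous and Lipschitz.
\end{proof}

For example, take the graph whose vertices are the scales $m$ with $H(\{m\})\le R$, and whose edges are the pairs with $H(\{m,m'\})\le R$. If it has $c\ge1$ components, then the last MCF complex has asymptotically $c-1$ independent 1-conflicts per element.

\subsection{Linear Partitions and the Characteristic Polynomial}

Let $X=\mathbb F_q^r$ be uniform, and let $f_1,\dots,f_M$ be non-zero linear forms that span its dual. Let $\pi_m$ consist of the fibres of $f_m$. Write the characteristic polynomial of the matroid of these forms as
\[
\chi(t)=(t-1)\sum_{k=0}^{r-1}(-1)^k\,\bar w_k\,t^{r-1-k},
\]
and put $\bar w_k:=0$ for $k\ge r$.

\begin{corollary}\label{cor:matroid}
In this setting, $\bar w_k\log q-D_k(2+\log M)\le I_k\le\bar w_k\log q$ for all $0\le k\le M-1$.
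\end{corollary}

\begin{proof}
For every $x$, the surprisal $h_x(S)$ is $\log q$ times the matroid rank of $S$. So for $j\le R/\log q<j+1$, the complex $L^M_{h_x}(R)$ consists of the sets of rank at most $j$. For $j\ge r$ it is a full simplex.

For $j<r$, the closure operator makes this complex homotopy equivalent to the order complex of the flats of ranks $1,\dots,j$. These flats form the proper part of a geometric lattice of rank $j+1$, a truncation of the lattice of flats. By Folkman's theorem \citep{folkman,bjorner}, its reduced homology is concentrated in dimension $j-1$, and its Betti number is the absolute value of the M\"obius number of that lattice. Up to sign, this M\"obius number is the sum of the first $j+1$ coefficients of $\chi$, so its absolute value is $\bar w_j$. Hence $P_k(h_x)=\bar w_k\log q$, and Theorem~\ref{thm:bounds} applies.
\end{proof}

So the numbers $P_k(H)$ extend the coefficients of the reduced characteristic polynomial from linear forms to arbitrary partitions. The sequence $(\bar w_k)$ is log-concave \citep{huhkatz}. Theorem~\ref{thm:spectrum} shows that log-concavity is lost for general partitions, while normalised monotonicity survives up to the stated error.

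\section{Discussion}

\subsection{Comparison to Information-based Measures}

\citet{mcf} show that the overlaps of consecutive partitions do not determine the MCF. This remains true after averaging. Let $U,V,W$ be independent and uniform on $[q]$. The sequences $(U,V,U)$ and $(U,V,W)$ have the same normalised consecutive overlaps, but $P_2(H)$ is $0$ for the first and $\log q$ for the second.

Our results say how much further the MCF goes. Consecutive conditional entropies do not determine the averaged conflicts, but they bound them in every dimension $k\ge1$ (Corollary~\ref{cor:sankey}). For product populations, the leading term of the $k$-dimensional diagram is determined by the joint entropies of at most $k+1$ scales (Corollary~\ref{cor:aep}). In particular, pairwise entropies determine the leading term in dimension one, provided that all pairs are used. This holds although an individual 1-conflict can involve three or more partitions.

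For $k\ge1$, the entropies of at most $k$ scales are not enough. The polynomial codes of dimensions $k$ and $k+1$ in Appendix~\ref{app:spectrum} agree on all such entropies, yet they have $p_k(H)=0$ and $p_k(H)=\log q$, respectively.

\subsection{Comparison to the MCF of a Single Dataset}

The stability theorem of \citet{mcf} concerns the diagram of one dataset. It assumes that two sequences have the same final complex, and it compares their first-merge times. Theorem~\ref{thm:stability} allows any change of labels and measures it by $\VI$, but it holds on average over samples.

In the same way, the local law need not be accurate at one prescribed sample size. Near a surprisal level the Betti numbers depend on finer structure, as they do in the critical window of a random complex \citep{linialpeled}. The lower bound in Theorem~\ref{thm:bounds}, and Theorem~\ref{thm:spectrum}, are informative when the information involved is large compared with $\log M$. Proposition~\ref{prop:euler}, Theorem~\ref{thm:stability}, the upper bounds in Theorem~\ref{thm:bounds}, Theorem~\ref{thm:han} and Corollary~\ref{cor:sankey} have no additive error term.

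\section{Conclusion and Future Work}

After averaging over the sample size, the $k$-conflicts of a multiscale clustering measure the persistent homology of its surprisal in dimension $k-1$, up to a normalised error of $2+\log M$. The averaged Betti numbers split multivariate mutual information into stable non-negative terms with alternating signs. Submodularity orders the normalised terms, and up to an additive $O(\log M)$ this ordering is the only constraint on them.

Three questions remain. Theorem~\ref{thm:han} compares total lengths of bars, and we do not know whether it extends to a comparison of the distributions of bar lengths. Theorem~\ref{thm:spectrum} concerns the last complex of the filtration, and a description of all possible averaged persistence diagrams is open. Finally, one would like a local law for the case in which each sample is clustered afresh.

\appendix

\section{Table of Mathematical Symbols}\label{app:symbols}

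\begin{center}
\begin{tabular}{lll}
\toprule
Symbol & Description & Reference\\
\midrule
$\pi_S$, $C_S(x)$ & Common refinement and its cell at $x$ & Section~\ref{sec:problem}\\
$h_x$, $H$ & Surprisal and joint entropy & Section~\ref{sec:problem}\\
$D_k$ & The binomial coefficient $\binom{M-1}{k}$ & Section~\ref{sec:problem}\\
$Y_n$, $\cY_R$ & Samples of size $n$ and of mean size $e^R$ & Section~\ref{sec:sample}\\
$\beta_k^{a,b}$ & Reduced persistent Betti number of the MCF & Section~\ref{sec:sample}\\
$\langle\cdot\rangle$, $I_k$, $i_k$ & Average over samples, averaged Betti numbers & Definition~\ref{def:averaged}\\
$L_h^m(R)$, $\rho_k^{a,b}$ & Information filtration and its ranks & Definition~\ref{def:information}\\
$P_k$, $p_k$ & Its total persistence in dimension $k-1$ & Definition~\ref{def:information}\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of Theoretical Results}\label{app:proofs}

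\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Let $\pi''_m$ be the coarsest common refinement of $\pi_m$ and $\pi'_m$, and let $\theta''=(\pi''_m)$. Fix a non-empty sample $Y$. Send a simplex $(S,C'')$ of the nerve of $\theta''$ to $(S,C)$, where $C$ is the cell of $\pi_S$ that contains $C''$. For each $m$ this is a surjection of augmented chain complexes, and it commutes with the inclusions of the filtration. Its kernel in degree $j$ has dimension at most
\[
\kappa_j:=\sum_{|S|=j+1}\big(N_{\pi''_S}(Y)-N_{\pi_S}(Y)\big).
\]
By the long exact sequence, the induced map on $\tilde H_k$ has a kernel of dimension at most $\kappa_k$ and a cokernel of dimension at most $\kappa_{k-1}$.

Write $\beta$ and $\beta''$ for the values of $\beta_k^{a,b}(Y)$ under $\theta$ and $\theta''$. Let $c$ be the rank of the map on $\tilde H_k$ from the nerve of $\theta''$ at scale $a$ to the nerve of $\theta$ at scale $b$. The two factorisations of this map give
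\[
\beta''-\kappa_k\le c\le\beta'',\qquad\beta-\kappa_{k-1}\le c\le\beta.
\]
Hence $|\beta-\beta''|\le\kappa_k+\kappa_{k-1}$. By \eqref{eq:entropy} and the subadditivity of conditional entropy,
\[
\langle\kappa_j\rangle=\sum_{|S|=j+1}H(\pi'_S\mid\pi_S)\le\sum_{|S|=j+1}\ \sum_{m\in S}H(\pi'_m\mid\pi_m)=D_j\sum_mH(\pi'_m\mid\pi_m).
\]
Since $D_k+D_{k-1}=\binom Mk$, we get $\langle|\beta-\beta''|\rangle\le\binom Mk\sum_mH(\pi'_m\mid\pi_m)$. Exchange the roles of $\theta$ and $\theta'$, and add the two bounds. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

The rank $\rho_k^{a,b}(h,R)$ is not monotone in $R$. We write it as a signed sum of three monotone terms, each bounded by $D_k$, and approximate the terms separately.

\paragraph{Step 1: decomposition.}
Let $\cS$ be a family of subsets of $[m]$ of a common size. Restrict the coboundary map of $\tilde K^m(Y)$ to the cochains supported on simplices with type in $\cS$. Let $z^m_\cS(Y)$ be the nullity of this restriction and $r^m_\cS(Y)$ its rank. Let $z^m(\cS)$ and $r^m(\cS)$ be the same quantities for the full simplex on $[m]$. Adding one set to $\cS$ increases each of $z^m(\cS)$ and $r^m(\cS)$ by $0$ or $1$.

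Let $\cS_1$ consist of the $(k+1)$-subsets of $[b]$. Let $\cS_2\subseteq\cS_1$ consist of those not contained in $[a]$, and let $\cS_3$ consist of the $k$-subsets of $[a]$. Then
\begin{equation}\label{eq:three}
\beta_k^{a,b}(Y)=z^b_{\cS_1}(Y)-z^b_{\cS_2}(Y)-r^a_{\cS_3}(Y).
\end{equation}
Indeed, the rank can be computed in cohomology. The $k$-cocycles of $\tilde K^b(Y)$ restrict to a space of cocycles of $\tilde K^a(Y)$ of dimension $z^b_{\cS_1}(Y)-z^b_{\cS_2}(Y)$. Since restriction of cochains is surjective, this space contains all $k$-coboundaries of $\tilde K^a(Y)$. These form a space of dimension $r^a_{\cS_3}(Y)$.

The full simplex $2^{[m]}$ is acyclic, so $\tilde H_{k-1}(L^m_h(R))\cong H_k(2^{[m]},L^m_h(R))$, naturally in $m$. The relative cochains are those supported on the sets with $h>R$. Write $\cS(x,u):=\{S\in\cS:h_x(S)>u\}$. The same argument gives, for $R\ge0$,
\begin{equation}\label{eq:threelocal}
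\rho_k^{a,b}(h_x,R)=z^b(\cS_1(x,R))-z^b(\cS_2(x,R))-r^a(\cS_3(x,R)).
\end{equation}
On the full simplex on $[m]$, the $k$-cocycles and the $k$-coboundaries coincide and have dimension $\binom{m-1}k$. Hence $z^b(\cS_1)$, $z^b(\cS_2)$ and $r^a(\cS_3)$ are all at most $D_k$. We also have
\begin{equation}\label{eq:sizes}
|\cS_2|\le|\cS_1|\le\frac M{k+1}D_k,\qquad|\cS_3|\le\frac M{M-k}D_k.
\end{equation}

\paragraph{Step 2: deterministic bounds.}
Fix one of the three terms. Write $\cS$ for its family, $\Phi(Y)$ for its value in \eqref{eq:three}, and $\varphi$ for the corresponding function $z^b$ or $r^a$ on subfamilies of $\cS$. Put $\varphi_x(u):=\varphi(\cS(x,u))$. This is a non-increasing function of $u\in\mathbb R$ with values in $[0,D_k]$.

Call $S$ \emph{private} to an entry $y$ of $Y$ if no other entry lies in $C_S(y)$. Let $\mathrm{Priv}(y)$ be the family of sets in $\cS$ that are private to $y$. Let $n(u)$ be the number of pairs $(S,C)$ with $S\in\cS$, $C\in\pi_S$ and $\mu(C)\ge e^{-u}$. We claim that for every $u\in\mathbb R$,
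\begin{equation}\label{eq:sandwich}
\sum_{y\in Y}\varphi(\mathrm{Priv}(y))\;\le\;\Phi(Y)\;\le\;n(u)+\sum_{y\in Y}\varphi_y(u),
\end{equation}
where the sums run over the entries of $Y$.

Suppose that $S$ is private to $y$. Then every coface of $(S,C_S(y))$ lies in $\sigma_y$ and is private to $y$ as well. So the coboundary of a cochain supported on such simplices can be computed inside $\sigma_y$. Different entries give disjoint supports. Both the kernel and the image therefore contain the direct sum of their local counterparts, which proves the lower bound.

For the upper bound, consider the cochains supported on simplices $(S,C)$ with $S\in\cS$ and $\mu(C)<e^{-u}$. They form a subspace $V$ of codimension at most $n(u)$. Restricting the coboundary to $V$ thus lowers its nullity and its rank by at most $n(u)$ each. The simplices $\sigma_y$ cover the nerve, so restriction to them is an injective cochain map into the direct sum of their cochain complexes. In the summand of $y$, it sends $V$ to cochains supported on $\cS(y,u)$. Hence the kernel and the image of the coboundary on $V$ embed in the direct sums of the local kernels and images. This proves \eqref{eq:sandwich}.

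\paragraph{Step 3: expectations.}
Let $\Psi_R:=\Phi(\cY_R)-\sum_{y\in\cY_R}\varphi_y(R)$, with positive and negative parts $\Psi_R^+$ and $\Psi_R^-$. Let $w\ge0$. Use the upper bound in \eqref{eq:sandwich} with $u=R-w$. Since $n(u)=\sum_{S\in\cS}\E_x\big[e^{h_x(S)}\mathbf 1\{h_x(S)\le u\}\big]$, we obtain
\begin{equation}\label{eq:plus}
e^{-R}\,\E\Psi_R^+\le\E_x\Big[\varphi_x(R-w)-\varphi_x(R)+\sum_{S\in\cS}e^{h_x(S)-R}\,\mathbf 1\{h_x(S)\le R-w\}\Big].
\end{equation}

In the other direction, $\varphi$ has increments $0$ or $1$. So $\varphi(\mathrm{Priv}(y))$ is at least $\varphi_y(R+w)$ minus the number of sets in $\cS(y,R+w)$ that are not private to $y$. By the Mecke formula, the other entries seen from an entry $x$ of a Poisson sample form a Poisson sample with the same mean. They meet $C_S(x)$ with probability at most $e^{R-h_x(S)}$. Thus
\begin{equation}\label{eq:minus}
e^{-R}\,\E\Psi_R^-\le\E_x\Big[\varphi_x(R)-\varphi_x(R+w)+\sum_{S\in\cS}e^{R-h_x(S)}\,\mathbf 1\{h_x(S)>R+w\}\Big].
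\end{equation}

Integrate over $R\ge0$. In each bound, the difference of the two values of $\varphi_x$ contributes at most $wD_k$, and each set $S$ contributes at most $e^{-w}$. If $|\cS|\le AD_k$ with $A\ge1$, the choice $w=\log A$ gives
\begin{equation}\label{eq:onesided}
\int_0^\infty e^{-R}\,\E\Psi_R^{\pm}\,dR\le D_k(1+\log A).
\end{equation}
By \eqref{eq:sizes}, we may take $A=M/(k+1)$ for the first two terms and $A=M/(M-k)$ for the third. The product of these two values is at most $M$.

\paragraph{Step 4: conclusion.}
Let $G_R:=\sum_{y\in\cY_R}\rho_k^{a,b}(h_y,R)$. By \eqref{eq:three} and \eqref{eq:threelocal}, the difference $\beta_k^{a,b}(\cY_R)-G_R$ is a signed sum of the three quantities $\Psi_R$. So \eqref{eq:onesided} gives
\[
\int_0^\infty e^{-R}\,\E\big|\beta_k^{a,b}(\cY_R)-G_R\big|\,dR\le D_k(6+4\log M).
\]
The Poisson sum $G_R$ has mean $e^R\,\E_x\rho_k^{a,b}(h_x,R)$ and variance at most $e^RD_k^2$. Hence $e^{-R}\,\E|G_R-\E G_R|\le D_ke^{-R/2}$, which integrates to $2D_k$. This proves part 1.

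For part 2, add \eqref{eq:plus} and \eqref{eq:minus} at a fixed $R$. The difference $\varphi_x(R-w)-\varphi_x(R+w)$ is at most $D_k$, and it vanishes unless $|h_x(S)-R|\le w$ for some $S\in\cS$. The two sums over $S$ total at most $2|\cS|e^{-w}\le2MD_ke^{-w}$. Add the bounds for the three terms and the bound $D_ke^{-R/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:bounds}}\label{app:bounds}

\paragraph{Lower bound.}
Take $a=b=M$ in Appendix~\ref{app:local}, so that $\cS_2$ is empty. Then $\beta_k(\cY_R)$ is at least $G_R$, minus $\Psi_R^-$ for the first term, minus $\Psi_R^+$ for the third. Discard the range $R<0$ in \eqref{eq:poisson} and apply \eqref{eq:onesided}. This gives
\[
I_k\ge\E_xP_k(h_x)-D_k\Big(2+\log\frac M{k+1}+\log\frac M{M-k}\Big)=\E_xP_k(h_x)-D_k\varepsilon_k.
\]

\paragraph{Upper bounds.}
We first note that on the full simplex, a cocycle on the $d$-sets that vanishes on a $d$-base is zero. For $d=0$ there is no non-zero cocycle. For $d\ge1$ the cocycle is the coboundary of some cochain $f$. This $f$ vanishes on the boundaries of the members of the base, and these span all boundaries of $d$-sets.

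For each $x\in X$, fix bases $B_x$ and $B'_x$ that attain the minimum in \eqref{eq:lifetime} for $h_x$. Append $x$ to a non-empty sample. Call a type $S$ \emph{new} if the old sample misses $C_S(x)$. The Betti number $\beta_k$ is the dimension of the $k$-cocycles minus the dimension of the $k$-coboundaries, and we bound the change in each.

A $k$-cocycle of the new nerve that vanishes on the old nerve is supported on the new simplices of $\sigma_x$. By the observation above, it is determined by its values on the types in $B_x$. So the dimension of the cocycles grows by at most the number of new types in $B_x$.

Next consider the $(k-1)$-cochains supported on the new simplices whose types lie outside $B'_x$. Their coboundaries vanish on the old nerve. The coboundary map is injective on these cochains, by the observation applied to $\sigma_x$ and $B'_x$. The coboundaries of the new nerve restrict onto those of the old nerve. So the dimension of the coboundaries grows by at least the number of new $k$-sets outside $B'_x$.

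If $x$ is draw number $j+1$, then $S$ is new with probability $(1-e^{-h_x(S)})^j$. Since $\beta_k(Y_1)=0$, it follows that
\[
\E\beta_k(Y_n)\le\sum_{j=1}^{n-1}\E_x\Big[\sum_{T\in B_x}\big(1-e^{-h_x(T)}\big)^j-\sum_{|S|=k,\;S\notin B'_x}\big(1-e^{-h_x(S)}\big)^j\Big].
\]
Averaging with \eqref{eq:series} gives $I_k\le\E_xP_k(h_x)$. Finally, $\E_xP_k(h_x)\le P_k(H)$ because $P_k$ is concave. \qed

\subsection{Proof of Proposition~\ref{prop:lift}}\label{app:lift}

Let $\cB_d$ be the convex hull of the indicator vectors of the $d$-bases, so that $\cB_0=\{0\}$. By the matroid polytope theorem \citep{edmonds}, $\cB_d$ consists of the non-negative weightings $u$ of the $d$-sets that have total weight $D_{d-1}$ and satisfy $\sum_{W\in\cW}u(W)\le\rk\cW$ for every family $\cW$.

For a weighting $u$ of the $d$-sets, define a weighting of the $(d+1)$-sets by $Uu(W):=\sum_{T\subset W,\,|T|=d}u(T)$. We claim that
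\begin{equation}\label{eq:up}
U\cB_d\subseteq d\,\cB_{d+1}\qquad(0\le d\le M-1).
\end{equation}
This is trivial for $d=0$. For $d\ge1$, linearity reduces it to the case in which $u$ is the indicator of a base. Then $Uu$ has total weight $(M-d)D_{d-1}=dD_d$, and the rank inequalities are given by Lemma~\ref{lem:incidence}.

A \emph{$k$-certificate} is a non-negative weighting $\nu$ of the pairs $S\subset T$ with $|S|=k$ and $|T|=k+1$, such that
\[
\sum_S\nu(S,T)=u(T)\quad\text{and}\quad\sum_T\nu(S,T)=1-u'(S)
\]
for some $u\in\cB_{k+1}$ and $u'\in\cB_k$. Its total weight is $D_k$. By \eqref{eq:lifetime}, every $k$-certificate satisfies
\begin{equation}\label{eq:certificate}
\sum_{S,T}\nu(S,T)\big[h(T)-h(S)\big]=\sum_Tu(T)h(T)-\sum_S\big(1-u'(S)\big)h(S)\ge P_k(h).
\end{equation}

\paragraph{An optimal certificate.}
Let $B$ and $B'$ attain the minimum in \eqref{eq:lifetime}. Consider the submatrix of the boundary matrix whose columns are the sets in $B$ and whose rows are the $k$-sets outside $B'$. It is square, of order $D_k$.

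This matrix is non-singular. Indeed, suppose that a chain supported on $B$ has its boundary supported on $B'$. That boundary is a cycle, so it is zero by the independence of $B'$. The chain is then zero by the independence of $B$.

A non-zero term of the determinant gives a bijection $T\mapsto S_T$ from $B$ to the $k$-sets outside $B'$, with $S_T\subset T$. This proves \eqref{eq:match}. The weighting $\nu_k$ that gives weight one to each pair $(S_T,T)$ is a $k$-certificate.

\paragraph{Lifting a certificate.}
Let $\nu$ be any $d$-certificate with $d\le M-2$, with associated weightings $u$ and $u'$. Define $\nu^\uparrow$ as follows. For each pair $(S,T)$ and each $j\notin T$, add weight $\nu(S,T)/(d+1)$ to the pair $(S\cup\{j\},T\cup\{j\})$.

The marginal of $\nu^\uparrow$ on the $(d+2)$-sets is $Uu/(d+1)$, which lies in $\cB_{d+2}$ by \eqref{eq:up}. Its marginal at a $(d+1)$-set $Q$ is
\[
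\frac1{d+1}\sum_{\substack{S\subset Q\\|S|=d}}\ \sum_{T\ne Q}\nu(S,T)
=\frac1{d+1}\Big(\sum_{\substack{S\subset Q\\|S|=d}}\big(1-u'(S)\big)-u(Q)\Big)
=1-\frac{Uu'(Q)+u(Q)}{d+1}.
\]
By \eqref{eq:up} we have $Uu'\in d\,\cB_{d+1}$, so $(Uu'+u)/(d+1)\in\cB_{d+1}$ by convexity. Hence $\nu^\uparrow$ is a $(d+1)$-certificate.

Lift $\nu_k$ a total of $l-k$ times. The result is an $l$-certificate, of total weight $D_l$. Each choice of $T\in B$ and of an $(l-k)$-set $J\subseteq[M]\setminus T$ contributes the same weight to it, placed on the pair $(S_T\cup J,T\cup J)$. So \eqref{eq:certificate} for this certificate, divided by $D_l$, is \eqref{eq:lift}. \qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}\label{app:spectrum}

\paragraph{Part 1.}
Let $\mathcal T$ be the set of triples $(S,T,J)$ with $S\subset T$, $|S|=k$, $|T|=k+1$, $J\cap T=\emptyset$ and $|J|=l-k$. For $\tau=(S,T,J)\in\mathcal T$, put
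\[
v_x(\tau):=h_x(T\cup J)-h_x(S\cup J)-h_x(T)+h_x(S).
\]
The cells of $\pi_{T\cup J}$ are the non-empty intersections $C\cap C'$ with $C\in\pi_T$ and $C'\in\pi_{S\cup J}$. Two such intersecting cells lie in a common cell $A$ of $\pi_S$. Therefore
\[
\E_x\,e^{v_x(\tau)}=\sum_{A\in\pi_S}\ \sum_{\substack{C,C'\subseteq A\\C\cap C'\ne\emptyset}}\frac{\mu(C)\mu(C')}{\mu(A)}\le\sum_{A\in\pi_S}\mu(A)=1.
\]

Apply Proposition~\ref{prop:lift} to $h_x$. It selects $D_k$ of the $MD_k$ pairs $(S,T)$. The triples built on the selected pairs form a set $\mathcal T_x\subseteq\mathcal T$ with $|\mathcal T_x|=|\mathcal T|/M$. By \eqref{eq:match}, \eqref{eq:lift} and Jensen's inequality,
\[
p_l(h_x)-p_k(h_x)\le\mean_{\tau\in\mathcal T_x}v_x(\tau)\le\log\mean_{\tau\in\mathcal T_x}e^{v_x(\tau)}\le\log\Big(M\mean_{\tau\in\mathcal T}e^{v_x(\tau)}\Big).
\]
A second use of Jensen's inequality gives $\E_xp_l(h_x)\le\E_xp_k(h_x)+\log M$. By Theorem~\ref{thm:bounds},
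\[
i_l\le\E_xp_l(h_x)\le\E_xp_k(h_x)+\log M\le i_k+2+2\log M.
\]

\paragraph{Part 2.}
Let $q\ge M$ be a prime and $1\le r\le M$. The \emph{polynomial code of dimension $r$} is the uniform population of polynomials of degree less than $r$ over $\mathbb F_q$, where $\pi_m$ groups polynomials by their value at $m$. By interpolation, every element has surprisal $\min(|S|,r)\log q$. We also allow $q=1$, meaning a population with one element.

Take the product of such codes for $r=1,\dots,M$, with parameters $q_r$. Surprisals add, so they depend only on $|S|$. By \eqref{eq:lifetime}, every element $x$ has
\[
p_k(h_x)=g'_k:=\sum_{r>k}\log q_r.
\]
We choose $q_M,q_{M-1},\dots,q_1$ in turn so that $0\le g_k-g'_k<\log(2M)$ for all $k$. Put $g'_M:=0$. At step $k$, the number $y:=g_k-g'_{k+1}$ is non-negative, because $(g_k)$ is non-negative and non-increasing. If $e^y<2M$, take $q_{k+1}=1$. Otherwise, Bertrand's postulate provides a prime $q_{k+1}\in(e^y/2,e^y]$, and this prime exceeds $M$. In both cases the required inequality holds.

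Theorem~\ref{thm:bounds} now gives $i_k\le g'_k\le g_k$ and
\[
i_k\ge g_k-\log(2M)-2-\log M\ge g_k-3-2\log M.
\]
This completes the proof. \qed

\end{document}
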